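# CONDITIONAL QUANTILES UNDER TOTALLY POSITIVE LEFT TRUNCATION FOR FUNCTIONAL REGRESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a real response which is recorded only when $Y\ge T$, and let $X$ be a functional covariate. We replace the independence of $T$ and $Y$ by a shape constraint: given $X$, their joint law is totally positive. We prove that a totally positive kernel which agrees with a real-analytic kernel of infinite rank near two suitable sides of a rectangle agrees with it on the whole rectangle. Under the usual support conditions, a totally positive law with continuous margins and an analytic copula of infinite rank is therefore identified among *all* totally positive laws, smooth or not. A Baire-generic totally positive law is also identified, whereas a truncated independent pair is not. Under a known Hölder condition in the covariate, we construct confidence bands for conditional distributions and quantiles which are valid in finite samples over the whole class. On windows covered by the data, they shrink at the analytic laws above. On interior windows we obtain a polynomial modulus for common frailty models and, for Gaussian dependence, the rate known under independence up to an arbitrarily small loss in the exponent.

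**Keywords:** conditional quantile, confidence band, dependent truncation, functional variables, identifiability, total positivity.

**Mathematics Subject Classification:** 62G05, 62G15, 62N01, 15B48.

## 1. INTRODUCTION

Let $(X,Y,T)$ be a random vector, where $X$ takes values in a separable semi-metric space $(\mathcal S,d)$ and $Y,T$ are real. The vector is observed if $T\le Y$ and leaves no trace otherwise. We wish to learn the quantiles of $Y$ given $X=x$ in the untruncated population.

Helal and Ould Saïd [11] treated this problem for $T$ independent of $(X,Y)$, building on Lynden-Bell [13] and Woodroofe [20]. Their rate is essentially $h^\beta+(\log n/(n\phi(h)))^{1/2}$, where $\phi$ is the small-ball probability. Their own example of a retirement home shows why independence is doubtful: frail people may both enter and die early, while early care may prolong life. Without some restriction on the dependence, however, the mass of the hidden region $\{T>Y\}$ is arbitrary.

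The literature offers several restrictions. One may specify a parametric copula family [3, 8], whose identifiability is studied in [6], or a transformation model [4]. One may assume that measured covariates explain the dependence [17, 18]. Recently, Wang, Ying and Xu [19] allowed an unmeasured cause of dependence, given two types of proxy variables, a bridge process and a completeness condition.

We assume instead that the dependence is positive in the sense of total positivity [12]. This class contains the Gaussian copulas with nonnegative correlation, all shared frailty models, and many nonsmooth or singular laws. It does not restrict the margins and it is weakly closed.

Since the class is defined by inequalities, one would expect it to give only bounds. Our main result is that it gives uniqueness whenever the observed law can be produced by continuous margins and a real-analytic copula of infinite rank, subject to the usual support conditions. For example, if a gamma frailty model holds on the observable region, total positivity forces it to hold on the hidden region.

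Analytic continuation has been used for identification in related problems [1, 5, 6], where the competing models are themselves assumed analytic. Here the competitors need not even be continuous. This difference makes honest confidence bands possible (Remark 5.2).

The proof brackets the hidden values by approximations of finite rank, alternately from above and from below. The sign of such errors is classical in total positivity [9, 14]. We choose the interpolation points by the maximal-volume principle of [10], see also [15], and show that the approximations converge beyond the rectangle containing these points. The conclusion recalls Bernstein's theorem on absolutely monotone functions [2]. To our knowledge, it is new also as a statement about kernels.

Section 2 fixes the notation and Section 3 defines the bands. Section 4 states the main results, and Section 5 shows what fails without their assumptions. Rates are given in Section 6 and proofs in Section 7.

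## 2. BACKGROUND FOR TRUNCATION AND TOTAL POSITIVITY

Let $\Pi$ be a law of $(T,Y)$ with margins $G$ and $F$. Put

$$S_\Pi(t,y)=\Pi(T\le t,\,Y>y),\qquad \alpha_\Pi=\Pi(T\le Y),\qquad S^*_\Pi=S_\Pi/\alpha_\Pi .$$

Whenever $S_\Pi^*$ appears, $\alpha_\Pi>0$ is understood. The *observed law* is $\Pi(\,\cdot\mid T\le Y)$. It determines $S^*_\Pi(t,y)$ for $t\le y$, so that

$$\Delta(\Pi,\Pi')=\sup_{t\le y}|S^*_\Pi(t,y)-S^*_{\Pi'}(t,y)|$$

depends only on the two observed laws.

A *window* is a set $W=\{T\le b,\ Y>a\}$ with $a<b$. It is *admissible* if $S_\Pi(a,b)>0$, that is, if some individuals enter by time $a$ and survive beyond $b$. This is a property of the observed law. If $\Pi(W)>0$, the distribution function of $Y$ given $W$ is

$$F^W_\Pi(y)=1-S^*_\Pi(b,\max(y,a))/S^*_\Pi(b,a). \tag{2.1}$$

To recover the whole population we use the support condition

$$\sup\{\Pi(W): W\text{ admissible}\}=1. \tag{2.2}$$

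A real kernel $K$ is $TP_k$ if $\det[K(s_i,u_j)]\ge0$ for all $m\le k$, $s_1<\dots<s_m$ and $u_1<\dots<u_m$. It has *infinite rank* if it has nonzero minors of every order, or equivalently if it is not a finite sum of products $f(s)g(u)$.

For $2\le k\le\infty$, let $\mathcal T_k$ be the class of laws with

$$\det[\Pi(I_i\times J_j)]_{i,j\le m}\ge0$$

for all finite $m\le k$ and all intervals $I_1<\dots<I_m$, $J_1<\dots<J_m$. The members of $\mathcal T_\infty$ are called *totally positive*.

We use the following elementary facts (see [12] for the underlying determinant identities).

- The class $\mathcal T_k$ contains every law having a $TP_k$ density with respect to a product measure.
- It is stable under nondecreasing transformations of the coordinates, conditioning on a product of intervals, and weak limits.
- It contains a mixture of two members if one is supported strictly below and to the left of the other, since the corresponding matrices are block diagonal.
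- If $\Pi\in\mathcal T_k$, then $S_\Pi$ is $TP_k$. Indeed, subtracting consecutive rows and columns turns $\det[S_\Pi(t_i,y_j)]$ into $\det[\Pi((t_{i-1},t_i]\times(y_j,y_{j+1}])]$, with $t_0=-\infty$ and $y_{m+1}=\infty$.

We call $\Pi$ *regular* if its margins are continuous and its copula is real-analytic on $(0,1)^2$ and of infinite rank. For a regular law, $S_\Pi(a,b)>0$ exactly when $G(a)>0$ and $F(b)<1$. Thus (2.2) reduces to Woodroofe's conditions $a_G\le a_F$ and $b_G\le b_F$ on the endpoints of the supports.

Finally, define the modulus

$$\omega_k(\varepsilon;\Pi,W)=\sup\big\{\|F^W_{\Pi'}-F^W_\Pi\|_\infty:\ \Pi'\in\mathcal T_k,\ \Pi'(W)>0,\ \Delta(\Pi,\Pi')\le\varepsilon\big\}.$$

## 3. BANDS FOR THE DISTRIBUTION AND QUANTILE FUNCTIONS

Let $\Pi_x$ be the law of $(T,Y)$ given $X=x$, and write $F^W(\cdot|x)=F^W_{\Pi_x}$. Both margins and the copula may depend on $x$. The observations $(X_i,Y_i,T_i)$, $i\le n$, are i.i.d. with law $\mathbf P=\mathbb P(\,\cdot\mid T\le Y)$.

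A *cluster* is one of the at most $n^2$ index sets $\{j: d(X_i,X_j)\le d(X_i,X_l)\}$, where $i,l\le n$. Fix $\gamma\in(0,1)$, and let $L,\beta$ be the constants in (A2) below. For a cluster $A$, put

$$e(A,x)=L\max_{j\in A}d(x,X_j)^\beta+\Big(\frac{\log(8n^4/\gamma)}{2|A|}\Big)^{1/2}+\frac2n .$$

Let $A(x)$ minimize this quantity, and let $e_n(x)$ be the minimum. Define

$$S_n(t,y|x)=\frac1{|A(x)|}\sum_{j\in A(x)}\mathbf 1_{\{T_j\le t,\,Y_j>y\}},$$

$$\mathcal C_n(x)=\Big\{\Pi\in\mathcal T_k:\ \sup_{t\le y}|S^*_\Pi(t,y)-S_n(t,y|x)|\le e_n(x)\Big\}.$$

The *band* for $F^W(\cdot|x)$ lies between the pointwise infimum and supremum of $F^W_\Pi$ over the laws $\Pi\in\mathcal C_n(x)$ with $\Pi(W)>0$. Its *width* is the supremum distance between these two envelopes. The interval for the quantile of order $p$ is obtained in the same way from the quantiles of the functions $F_\Pi^W$. This is a neighbourhood procedure in the sense of Donoho [7].

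## 4. ASSUMPTIONS AND MAIN RESULTS

The statistical results use the following assumptions, where $\Xi\subset\mathcal S$.

**(A1)** For every $x$, $\Pi_x\in\mathcal T_k$ and $\alpha_{\Pi_x}>0$.

**(A2)** For known constants $L,\beta>0$ and all $x,x'$, we have $\Delta(\Pi_x,\Pi_{x'})\le L\,d(x,x')^\beta$.

**(A3)** There is a sequence $h=h_n\to0$ such that $\inf_{x\in\Xi}\mathbf P(d(X,x)\le h)\ge\phi(h)$ and $n\phi(h)/\log n\to\infty$.

The first theorem concerns kernels only.

**Theorem 4.1.** *Let $K$ be real-analytic near $Q=[s_-,s_+]\times[u_-,u_+]$ and of infinite rank on $Q$. Let $s_-<s_0\le s_+$ and $u_-\le u_0<u_+$, and put*

$$\Gamma=\{(s,u)\in Q:\ s\le s_0\ \text{ or }\ u\ge u_0\}.$$

*For every $\vartheta>0$ there are $k<\infty$ and $\varepsilon>0$ such that every $TP_k$ kernel $K'$ on $Q$ with $|K'-K|\le\varepsilon$ on $\Gamma$ satisfies $|K'-K|\le\vartheta$ on $Q$. In particular, a $TP_\infty$ kernel equal to $K$ on $\Gamma$ is equal to $K$ on $Q$.*

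**Theorem 4.2.** *Let $\Pi$ be regular.*

*(i) Let $W=\{T\le b,Y>a\}$ be admissible. For every $\vartheta>0$ there are $k<\infty$ and $\varepsilon>0$ such that*

$$\Pi'\in\mathcal T_k,\quad\Delta(\Pi,\Pi')\le\varepsilon\quad\Longrightarrow\quad\sup_{t\le b,\ y\ge a}|S^*_{\Pi'}(t,y)-S^*_\Pi(t,y)|\le\vartheta .$$

*Consequently $\omega_k(\varepsilon;\Pi,W)\to0$ as $\varepsilon\to0$ and $k\to\infty$.*

*(ii) If $\Pi'\in\mathcal T_\infty$ has the same observed law as $\Pi$, and both laws satisfy (2.2), then $\Pi'=\Pi$.*

The next statement involves no smoothness.

**Theorem 4.3.** *In the weak topology, $\mathcal T_\infty$ contains a dense $G_\delta$ set of laws $\Pi$ such that $\alpha_\Pi>0$ and no other member of $\mathcal T_\infty$ has the same observed law.*

**Theorem 4.4.** *Assume (A1) and (A2).*

*(i) For every $n$, the following holds with probability at least $1-\gamma$, simultaneously for all $x\in\mathcal S$ and all windows with $\Pi_x(W)>0$. The band contains $F^W(\cdot|x)$, the intervals contain its quantiles, and the width of the band is at most $2\omega_k(2e_n(x);\Pi_x,W)$.*

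*(ii) If also (A3) holds and $\gamma=n^{-2}$, then*

$$\sup_{x\in\Xi}e_n(x)=O(\rho_n)\quad a.s.,\qquad \rho_n=h^\beta+\Big(\frac{\log n}{n\phi(h)}\Big)^{1/2}.$$

*(iii) Suppose in addition that $k=\infty$, that $\Xi$ is compact, and that for every $x\in\Xi$ the law $\Pi_x$ is regular and $W$ is admissible for it. Then the width tends to zero a.s., uniformly on $\Xi$.*

Suppose that $F^W(\cdot|x)$ has a density at least $c>0$ near its quantile of order $p$. A covering band of sufficiently small width $w$ then gives a quantile interval of length at most $2w/c$. All statements on widths therefore pass to conditional quantiles.

## 5. DISCUSSION OF THE ASSUMPTIONS

The rank, the order of positivity, the analyticity and the sign of the dependence all matter.

**Proposition 5.1.**

*(i) Let $\Pi=G\otimes F$ satisfy (2.2), with $\alpha_\Pi<1$. Then another member of $\mathcal T_\infty$ satisfying (2.2) has the same observed law.*

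*(ii) Let $\Pi$ have density proportional to $e^{ty}$ on $[0,1]^2$. For every finite $k$, some member of $\mathcal T_k$ with a positive density on $[0,1]^2$ has the same observed law and a different margin $F$.*

*(iii) There are two $C^\infty$ densities on $[0,1]^2$, all of whose minors are strictly positive, with the same observed law and different margins $F$.*

*(iv) Let $\Pi$ have continuous margins, $\alpha_\Pi>0$ and $\Pi(W)=1$, and suppose that $(-T,Y)$ is totally positive. There are laws $\Pi_j$, also carried by $W$ and making $(-T,Y)$ totally positive, such that $\Delta(\Pi,\Pi_j)\to0$ but $\liminf\|F^W_{\Pi_j}-F^W_\Pi\|_\infty\ge1/2$.*

By (i), it is the dependence itself which carries information about the hidden region. Our bands remain valid under independence, but in general they do not shrink there. By (iv), the two directions of dependence in the retirement home example behave differently.

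**Remark 5.2.** Analyticity alone would not give honest inference, even without covariates. By Gaussian smoothing, laws with an analytic copula are dense in total variation among all laws with a density. A closed band with a given coverage over the first class therefore has that coverage over the second, where the hidden mass is arbitrary. In Theorem 4.4, coverage uses only (A1) and (A2). Regularity affects only the width, which the statistician can see.

**Remark 5.3.** Total positivity of all orders is a real restriction. The data can reject (A1)–(A2), through $\mathcal C_n(x)=\emptyset$, but cannot confirm them. We do not obtain a necessary and sufficient condition for identification in $\mathcal T_\infty$, and we do not address the computation of the band, which is a nonconvex problem.

## 6. APPLICATIONS

### 6.1. GAUSSIAN AND FRAILTY DEPENDENCE

A Gaussian copula with correlation $\varrho\in(0,1)$ has, in normal scores, a density of the form $g(s)g(u)e^{\theta su}$ with $\theta=\varrho/(1-\varrho^2)$. With continuous margins it gives a totally positive regular law.

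In a *shared frailty model*, $T$ and $Y$ are independent given an unobserved $Z>0$ with law $\nu$. Their cumulative hazards are $Z\Lambda_1$ and $Z\Lambda_2$, where the $\Lambda_i$ are continuous and increase from $0$ to $\infty$. The pair $(\Lambda_1(T),\Lambda_2(Y))$ has the $TP_\infty$ density $\int z^2e^{-z(s+u)}\nu(dz)$. If $\mathcal L$ is the Laplace transform of $\nu$, then

$$S_\Pi(t,y)=K(\Lambda_1(t),\Lambda_2(y)),\qquad K(s,u)=\mathcal L(u)-\mathcal L(s+u). \tag{6.1}$$

The law is regular whenever $\nu$ has infinite support.

**Theorem 6.1.** *Let $\Pi$ have continuous margins. Suppose that $W=\{T\le b,Y>a\}$ is interior, in the sense that $G(a),G(b),F(a),F(b)\in[\delta,1-\delta]$ for some $\delta>0$.*

*(i) Let $\Pi$ be a shared frailty law such that $\nu$ has a density at least $e^{-Cz}$ for some $C$ and all large $z$. Then there are $C',\kappa>0$ such that, for all $\varepsilon$ and $k$,*

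$$\omega_k(\varepsilon;\Pi,W)\le C'(\varepsilon+e^{-k})^\kappa .$$

*(ii) Let $\Pi$ have a Gaussian copula with $\varrho\in[\delta,1-\delta]$. Then, for every $\eta\in(0,1)$,*

$$\omega_\infty(\varepsilon;\Pi,W)\le C(\delta,\eta)\,\varepsilon^{1-\eta}.$$

Part (i) covers gamma, inverse Gaussian, lognormal and positive stable frailties. Part (ii) and Theorem 4.4 give the following.

**Corollary 6.2.** *Assume (A1)–(A3) with $k=\infty$ and $\gamma=n^{-2}$. If the laws $\Pi_x$, $x\in\Xi$, satisfy the conditions of Theorem 6.1 (ii) with a common $\delta$, then for every $\eta>0$ the width of the band is $O(\rho_n^{1-\eta})$ a.s., uniformly on $\Xi$.*

This is the rate stated in [11] under independence, up to $\eta$. It is attained by a band which makes no use of the Gaussian form of the dependence.

### 6.2. THE WHOLE POPULATION

Suppose that $\Pi_x$ is regular, with $a_G<a_F<b_G<b_F$. The window with $a=a_F$ and $b=b_G$ is then admissible and has probability one. Theorem 4.4 thus applies to the population distribution function $F(\cdot|x)$ itself. When endpoints coincide, the data can choose the window.

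**Corollary 6.3.** *Assume (A1)–(A3) with $\Xi=\{x\}$, $k=\infty$ and $\gamma=n^{-2}$. Let $\Pi_x$ be regular, and let $W_m$ be given admissible windows with $\Pi_x(W_m)\to1$. Let $m_n$ be the largest $m\le n$ for which the band for $W_m$ has width at most $1/m$. Then a.s. $m_n$ is eventually defined, and the lower envelope of that band converges uniformly to $F(\cdot|x)$.*

If both margins have support $[0,\infty)$, one can take $a=1/m$ and $b=m+1$.

## 7. AUXILIARY RESULTS AND PROOFS

The letters $c,C$ denote positive constants whose values may change.

Given a kernel $K$ and *pivots* $s_1<\dots<s_N$, $u_1<\dots<u_N$, put

$$H=[K(s_i,u_j)],\qquad \mathbf r(s)=(K(s,u_j))_j,\qquad \mathbf c(u)=(K(s_i,u))_i .$$

If $H$ is invertible, let $K_N(s,u)=\mathbf r(s)^\top H^{-1}\mathbf c(u)$, and let $K_0=0$. The kernel $K_N$ has rank $N$, and

$$\det\begin{pmatrix}H&\mathbf c(u)\\ \mathbf r(s)^\top&K(s,u)\end{pmatrix}=\det H\cdot(K-K_N)(s,u). \tag{7.1}$$

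**Lemma 7.1.** *If $K$ is $TP_{N+1}$, $H$ is invertible, $s>s_N$ and $u<u_1$, then $(-1)^N(K-K_N)(s,u)\ge0$.*

*Proof.* We have $\det H>0$. Moving the last column in (7.1) to the front multiplies the determinant by $(-1)^N$ and puts rows and columns in increasing order. □

Now let $K$ be continuous and of infinite rank on a product $I\times J$ of compact intervals. Let $D_N>0$ be the largest absolute value of its minors of order $N$, with $D_0=1$, and put

$$d_N=D_N/D_{N-1}.$$

From now on the pivots lie in $I$ and $J$ and attain $D_N$. Put $\lambda(s)=H^{-\top}\mathbf r(s)$ and $\mu(u)=H^{-1}\mathbf c(u)$.

**Lemma 7.2.**

*(a) On $I\times J$ we have $|K-K_N|\le d_{N+1}$, $|\lambda_i|\le1$ and $|\mu_j|\le1$. The entries of $H^{-1}$ are bounded by $1/d_N$.*

*(b) If $K$ is uniformly within $e$ of a kernel of rank less than $N$ on $I\times J$, then $d_N\le N^2e$. In particular, $d_{N+1}\le(N+1)^2d_N$.*

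*Proof.* Part (a) follows from (7.1), Cramer's rule and maximality. In (b), $H-E$ is singular for a matrix $E$ with entries bounded by $e$. Hence $1\le\|H^{-1}\|\,\|E\|\le(N/d_N)(Ne)$. For the last assertion, apply this at order $N+1$ with the approximation $K_{N-1}$. □

The next lemma shows that $K_N$ also converges outside $I\times J$. Let $Z_1\supset I$ and $Z_2\supset J$ be subsets of the complex disc $\{|z|\le r\}$. Let $\chi\ge1$ be such that every polynomial $P$ of degree at most $q$ satisfies

$$\sup_{Z_1}|P|\le\chi^q\sup_I|P|,\qquad \sup_{Z_2}|P|\le\chi^q\sup_J|P|. \tag{7.2}$$

Such a $\chi$ is supplied by Bernstein's inequality $|P(z)|\le|z+\sqrt{z^2-1}|^q\sup_{[-1,1]}|P|$, where the root is chosen so that the modulus is at least one.

**Lemma 7.3.** *Let $\eta\in(0,1/2)$, $R\ge4r$ and $\chi^2\le(R/r)^{\eta/2}$. Suppose that $K$ is holomorphic with $|K|\le1$ on the closed bidisc of radius $R$. Then $d_N\le2N^24^{1-N}$. Moreover, for $N\ge4$, on $Z_1\times Z_2$,*

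$$|K-K_N|\le9\chi^2(N+1)^2d_N^{1-\eta},\qquad |\lambda_i|,\ |\mu_j|\le9\chi^2N\,d_N^{-\eta}.$$

*Proof.* The first $N-1$ terms of the Taylor series in $s$ approximate $K$ within $2\cdot4^{1-N}$ on $I\times J$. Lemma 7.2 (b) gives the bound on $d_N$. In particular, $d_N<1$ for $N\ge4$.

Let $f$ be holomorphic and bounded by $M$ on the bidisc of radius $R$, and bounded by $m$ on $I\times J$. By Cauchy's estimates, its Taylor polynomial of degree less than $q$ in each variable is within $4M(r/R)^q$ of $f$ on the bidisc of radius $r$. Applying (7.2) to this polynomial in each variable gives

$$\sup_{Z_1\times Z_2}|f|\le\chi^{2q}\big(m+8M(r/R)^q\big). \tag{7.3}$$

Take the least $q$ with $(r/R)^q\le d_N^2$. Then $\chi^{2q}\le\chi^2d_N^{-\eta}$.

By Lemma 7.2, for $f=K-K_N$ we may take $m=(N+1)^2d_N$ and $M=(N+1)^2/d_N$. For $f=\lambda_i$ or $f=\mu_j$ we may take $m=1$ and $M=N/d_N$. Substitution in (7.3) finishes the proof. □

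**Lemma 7.4.** *In the setting of Lemma 7.3, let $I'\subset Z_1$ be an interval to the right of $I$, and $J'\subset Z_2$ an interval to the left of $J$. Let $N\ge4$, and let $K'$ be a $TP_{N+2}$ kernel on $(I\cup I')\times(J'\cup J)$ with $|K'-K|\le\varepsilon$ outside $I'\times J'$. If*

$$2(N+1)^2\varepsilon\le\min(d_N,d_{N+1}), \tag{7.4}$$

*then, with an absolute constant $C$,*

$$\sup_{I'\times J'}|K'-K|\le C\chi^4N^2\max(d_N,d_{N+1})^{1-2\eta}.$$

*Proof.* Fix $(s,u)\in I'\times J'$. Evaluate $K'$ at the pivots of $K_N$, obtaining $H'=H+E$, $\mathbf r'=\mathbf r+\mathbf a$ and $\mathbf c'=\mathbf c+\mathbf b$. All entries of $E,\mathbf a,\mathbf b$ are bounded by $\varepsilon$.

By (7.4), $\|H^{-1}\|\,\|E\|\le1/2$. So $H'$ is invertible and $\|H'^{-1}\|\le2N/d_N$. Writing $\mathbf r'=H'^\top\lambda+(\mathbf a-E^\top\lambda)$ and $\mathbf c'=H'\mu+(\mathbf b-E\mu)$, we get

$$K'_N-K_N=\mathbf a^\top\mu+\lambda^\top\mathbf b-\lambda^\top E\mu+(\mathbf a-E^\top\lambda)^\top H'^{-1}(\mathbf b-E\mu).$$

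Put $B=1+\max(\|\lambda\|_1,\|\mu\|_1)$. The first three terms together are bounded by $\varepsilon B^2$. The last is bounded by $2N^2\varepsilon^2B^2/d_N\le\varepsilon B^2$. Lemma 7.3 and (7.4) now give

$$|K'_N-K|(s,u)\le C\chi^4N^2d_N^{1-2\eta}.$$

The same argument applies at order $N+1$. By Lemma 7.1, $K'(s,u)$ lies between $K'_N(s,u)$ and $K'_{N+1}(s,u)$. □

*Proof of Theorem 4.1.* Choose $0<w\le\min(s_0-s_-,u_+-u_0)$ so small that $K$ extends holomorphically, with a common bound, to the closed bidisc of radius $256w$ about each point of $Q$. After scaling, the bound is $1$.

Divide $Q\setminus\Gamma$ into finitely many tiles

$$(\sigma_{i-1},\sigma_i]\times[v_j,v_{j-1}),\qquad s_0=\sigma_0<\sigma_1<\cdots,\quad u_0=v_0>v_1>\cdots,$$

with sides at most $w/50$. Order the tiles lexicographically in $(i,j)$.

For the tile $I'\times J'$ with index $(i,j)$, put $I=[\sigma_{i-1}-w,\sigma_{i-1}]$ and $J=[v_{j-1},v_{j-1}+w]$. The sets $I\times J$, $I\times J'$ and $I'\times J$ are covered by $\Gamma$ and the earlier tiles. The kernel $K$ has infinite rank on $I\times J$, since its minors are analytic.

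Move the origin to $(\sigma_{i-1},v_{j-1})$. Lemmas 7.3 and 7.4 apply with

$$Z_1=I\cup I',\quad Z_2=J\cup J',\quad r=w,\quad R=256w,\quad \chi=\sqrt2,\quad \eta=1/4,$$

because $1.04+\sqrt{1.04^2-1}<\sqrt2$. Hence

$$|K'-K|\le CN^32^{-N}\quad\text{on the tile}, \tag{7.5}$$

provided that $k\ge N+2$ and that the error on $\Gamma$ and the earlier tiles satisfies (7.4).

Thus any prescribed accuracy on a tile follows from a finite order of positivity and a sufficiently small positive error on the preceding region. Working backwards through the finite list of tiles gives $k$ and $\varepsilon$. □

*Proof of Theorem 4.2.* (i) Write $S=S_\Pi$ and $S'=\alpha_\Pi S^*_{\Pi'}$. Then $S'$ is $TP_k$ and $|S'-S|\le\varepsilon$ on $\{t\le y\}$. It remains to consider $a\le y<t\le b$.

We have $S(t,y)=K(G(t),F(y))$, where $s-K(s,u)$ is the copula. So $K$ is analytic and of infinite rank on $(0,1)^2$. Fix $0<\delta\le\min(G(a),1-F(b),1/2)$.

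*Interior points.* Suppose that $G(t)\le1-\delta$ and $F(y)\ge\delta$. Take

$$Q=[\delta/4,\ \min(G(b),1-\delta)]\times[\max(F(a),\delta),\ 1-\delta/4],\quad s_0=\delta/2,\quad u_0=1-\delta/2. \tag{7.6}$$

On the two sides of $Q$, choose right inverses $\tau$ of $G$ and $\psi$ of $F$ such that

$$\tau\le b,\qquad\psi\ge a,\qquad\tau(G(t))=t,\qquad\psi(F(y))=y.$$

They are strictly increasing, so $K'(s,u)=S'(\tau(s),\psi(u))$ is $TP_k$.

If $s\le s_0$, then $\tau(s)<a\le\psi(u)$. If $u\ge u_0$, then $\tau(s)\le b<\psi(u)$. Hence $|K'-K|\le\varepsilon$ on $\Gamma$. Theorem 4.1 gives $k$ and $\varepsilon\le\min(\delta,S(a,b)/2)$, independent of $(t,y)$, for which $|S'-S|(t,y)\le\delta$.

*Other points.* If $G(t)>1-\delta$, put $\tilde t=\max(a,G^{-1}(1-\delta))$, and otherwise put $\tilde t=t$. If $F(y)<\delta$, put $\tilde y=\min(b,F^{-1}(\delta))$, and otherwise put $\tilde y=y$.

Either $\tilde t\le\tilde y$ or $(\tilde t,\tilde y)$ is an interior point. In both cases $|S'-S|(\tilde t,\tilde y)\le\delta$. Also $0\le G(t)-G(\tilde t)\le\delta$ and $0\le F(\tilde y)-F(y)\le\delta$. Monotonicity and two applications of the $TP_2$ inequality give

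$$S'(\tilde t,\tilde y)\le S'(t,y)\le S'(\tilde t,\tilde y)\,\frac{S'(t,b)}{S'(\tilde t,b)}\,\frac{S'(a,y)}{S'(a,\tilde y)} .$$

The ratios involve only observable points, and each is at most $1+6\delta/S(a,b)$. Therefore $|S'-S|(t,y)\le C\delta$, where $C$ depends only on $S(a,b)$. Since $\delta$ is arbitrary, the implication in (i) follows. The assertion on $\omega_k$ follows from (2.1).

(ii) The two laws have the same admissible windows. By (i), $\Pi/\alpha_\Pi$ and $\Pi'/\alpha_{\Pi'}$ coincide on each of them. Taking the supremum of their masses and using (2.2) gives $\alpha_\Pi=\alpha_{\Pi'}$. So the laws agree on sets of probability arbitrarily close to one. □

*Proof of Theorem 4.3.* Let $\mathcal R$ consist of the regular members of $\mathcal T_\infty$ with a positive density on $\mathbb R^2$. We first show that $\mathcal R$ is dense.

Given a totally positive law, condition it on a large square. Mix in a small mass, uniform on a diagonal segment above and to the right of that square. The resulting law $\Pi_0$ is totally positive, and the bilinear form $(f,g)\mapsto\int f(t)g(y)\,d\Pi_0$ has infinite rank.

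Convolve $\Pi_0$ with an isotropic Gaussian law of small variance. The new density is positive. It is $TP_\infty$, by the Cauchy–Binet formula applied to discretizations of $\Pi_0$ and the total positivity of the Gaussian kernel. Its distribution function and margins are analytic, and the marginal densities are positive, so its copula is analytic.

If this copula had finite rank, so would the density and its Fourier transform. The characteristic function of $\Pi_0$ would then have finite rank. So would the bilinear form above, because trigonometric polynomials are dense in $L^2$ of each margin. This contradiction proves density.

Now fix $\Pi\in\mathcal R$ and $m\ge1$. Apply Theorem 4.2 (i) with $a=-m$, $b=m$ and $\vartheta=1/m$, obtaining $\varepsilon$. Since $\Pi$ has a density, weak convergence $\Pi'\to\Pi$ implies $\alpha_{\Pi'}\to\alpha_\Pi$ and $\Delta(\Pi,\Pi')\to0$. Hence $\Pi$ has an open neighbourhood in $\mathcal T_\infty$ on which $\alpha_{\Pi'}>0$ and $\Delta(\Pi,\Pi')\le\varepsilon$. Let $O_m$ be the union of these neighbourhoods over $\Pi\in\mathcal R$.

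The space $\mathcal T_\infty$ is a closed subset of a Polish space, so $\bigcap_mO_m$ is a dense $G_\delta$. Suppose that $\Pi_1$ belongs to it and that $\Pi_2\in\mathcal T_\infty$ has the same observed law. Then $|S^*_{\Pi_1}-S^*_{\Pi_2}|\le2/m$ on $\{t\le m,\ y\ge-m\}$ for every $m$. Hence $\Pi_1=\Pi_2$. □

*Proof of Theorem 4.4.* (i) Condition on $X_1,\dots,X_n$. The pairs $(T_j,Y_j)$ are then independent, and the $j$th has the observed law of $\Pi_{X_j}$.

For a cluster $A$, let $\bar P_A$ be the average of these laws over $j\in A$. In each coordinate, take the open and closed half-lines determined by its marginal quantiles of orders $1/n,\dots,(n-1)/n$, together with $\emptyset$ and $\mathbb R$. Their at most $4n^2$ products bracket every set $(-\infty,t]\times(y,\infty)$ with a gap of $\bar P_A$-probability at most $2/n$.

Apply Hoeffding's inequality and a union bound over these products and all clusters. With probability at least $1-\gamma$, for every $A$, $t$ and $y$, the empirical frequency of this set in $A$ differs from its $\bar P_A$-probability by at most

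$$\Big(\frac{\log(8n^4/\gamma)}{2|A|}\Big)^{1/2}+\frac2n .$$

Together with (A1) and (A2), this gives $\Pi_x\in\mathcal C_n(x)$ for all $x$. Every $\Pi\in\mathcal C_n(x)$ then satisfies $\Delta(\Pi,\Pi_x)\le2e_n(x)$, which proves (i).

(ii) Take a maximal subset of $\Xi$ whose points are more than $2h$ apart. The balls of radius $h$ about these points are disjoint, so there are at most $1/\phi(h)\le n$ of them for large $n$. Each contains at least $n\phi(h)/2$ observations, except on an event of probability at most $ne^{-n\phi(h)/8}$. These probabilities are summable.

Any $x\in\Xi$ is within $2h$ of the centre of one such ball. The smallest cluster centred at an observation in that ball and containing all its observations lies within $5h$ of $x$. This cluster gives the bound in (ii).

(iii) Fix $\vartheta>0$. By Theorem 4.2, each $x\in\Xi$ has an $\varepsilon_x>0$ with $\omega_\infty(2\varepsilon_x;\Pi_x,W)\le\vartheta$. If $x'\in\Xi$ and $Ld(x,x')^\beta<\varepsilon_x$, the triangle inequality gives $\omega_\infty(\varepsilon_x;\Pi_{x'},W)\le2\vartheta$. By compactness, $\sup_{x\in\Xi}\omega_\infty(\varepsilon;\Pi_x,W)\to0$ as $\varepsilon\to0$. Now use (i), (ii) and the Borel–Cantelli lemma. □

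*Proof of Theorem 6.1.* All points $a\le y<t\le b$ are interior in the proof of Theorem 4.2. It therefore suffices to quantify Theorem 4.1 on the rectangle (7.6). We may change each coordinate by an increasing homeomorphism. Since $\omega_k\le1$, we may assume that $\varepsilon+e^{-k}$ is small.

We need one polynomial inequality. Let $P_v(z)=\sum_{i=0}^Nv_iz^i$, and let $U$ be an interval of length $\ell\le1$ in a fixed bounded set. Then

$$\int_UP_v^2\ge(c\ell)^{2N+2}\|v\|_2^2. \tag{7.7}$$

Indeed, expansion in Legendre polynomials gives $\sup_U|P_v|\le(N+1)\ell^{-1/2}\|P_v\|_{L^2(U)}$. Bernstein's inequality then bounds $P_v$ on the unit circle, and Parseval's identity bounds $\|v\|_2$.

(i) Use the kernel (6.1). In a pivot rectangle $I\times J$ with sides of length $w$, take the points $s_i=\min I+iw/N$ and $u_j=\min J+jw/N$, for $0\le i,j\le N$. For large $N$, the assumption on $\nu$ and (7.7) give

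$$\sum_{i,j}v_iv_j\mathcal L(s_i+u_j)\ge e^{-CN}\int_N^{2N}P_v(e^{-zw/N})^2\,dz\ge c^N\|v\|_2^2 .$$

By (6.1) and Lemma 7.2 (a), this symmetric matrix of order $N+1$ is entrywise within $d_N$ of a matrix of rank at most $N$. Hence $(N+1)d_N\ge c^N$.

Consequently (7.4) holds for $N=\min(k-2,\lfloor c\log(1/\varepsilon)\rfloor)$ with $c$ small enough. By (7.5), an error $\varepsilon$ on the preceding region produces an error at most $C(\varepsilon+e^{-k})^\kappa$ on the next tile. Finitely many iterations preserve this form, with a smaller $\kappa$.

(ii) Use normal scores. Then $K$ is entire and $-\partial_s\partial_uK=g(s)g(u)e^{\theta su}$, with $g>0$. Let $I$ and $J$ be the normal scores of $[\delta/4,\delta/2]$ and $[1-\delta/2,1-\delta/4]$. Let $Z_1=Z_2$ be a disc, depending only on $\delta$, which contains a neighbourhood of both sides of $Q$.

For any $\eta\in(0,1/2)$, Lemmas 7.3 and 7.4 apply with $R$ large enough, after $K$ is divided by a constant. All constants below depend only on $\delta$ and $\eta$.

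On $I\times J$, the kernel $K$ is a double integral of $-g(s)g(u)e^{\theta su}$, plus a function of $s$ and a function of $u$. Keep $N-3$ terms of the exponential series. Lemma 7.2 (b) gives

$$d_N\le C^NN^{-N}. \tag{7.8}$$

Conversely, Lemma 7.3 and Cauchy's estimates show that $\partial_s\partial_uK$ is within $CN^2d_N^{1-\eta}$ of a kernel of rank at most $N$ on $I\times J$. After multiplication by positive functions of $s$ and of $u$, the same holds for

$$e^{\theta(s+u)^2/2}=\int e^{z(s+u)}\,\mathcal N(0,\theta)(dz).$$

Use equally spaced points as in (i), and restrict the integral to $0\le z\le\sqrt N$. The variable $e^{zw/N}$ then covers an interval of length at least $w/\sqrt N$. By (7.7), the least eigenvalue of the resulting matrix is at least $c^NN^{-N}$. Therefore

$$d_N^{1-\eta}\ge c^NN^{-N}. \tag{7.9}$$

Take the largest $N$ satisfying (7.4). Its failure at $N+1$, together with (7.9), gives $N\log N\ge(1-\eta-o(1))\log(1/\varepsilon)$ as $\varepsilon\to0$. By (7.8), $\max(d_N,d_{N+1})\le\varepsilon^{1-\eta-o(1)}$ and $N=O(\log(1/\varepsilon))$.

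One application of Lemma 7.4, with $I'\times J'=Q\setminus\Gamma$, bounds the error by $\varepsilon^{(1-\eta)(1-2\eta)-o(1)}$. Since $\eta$ is arbitrary, (ii) follows. □

*Proof of Corollary 6.3.* By Theorem 4.4, a.s. all bands eventually cover, and the width for each fixed $W_m$ tends to zero. Hence $m_n\to\infty$. The error is eventually at most $1/m_n+1-\Pi_x(W_{m_n})$. □

*Proof of Proposition 5.1.* (i) The kernel $\mathbf 1_{\{t\le y\}}$ is $TP_\infty$. So the observed law itself belongs to $\mathcal T_\infty$. It satisfies (2.2) and differs from $\Pi$.

(ii) Divide a minor by the Vandermonde determinants of its row and column points. The result is a determinant of divided differences. For $e^{ty}$ on $[0,1]^2$, these determinants of orders at most $k$ have a positive lower bound, since the kernel is extended totally positive [12].

They remain positive for $e^{ty}+\varepsilon g(t,y)$ with $\varepsilon>0$ small, where $g\ge0$ is smooth, nonzero and compactly supported in $\{0<y<t<1\}$. After normalization, this perturbation changes $F$ but not the observed law.

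(iii) Let $\Phi(z)=\prod_{j\ge1}(1+z4^{-j})$ and $\Psi(z)=\Phi(-z)$. On the circles $|z|=r_m=2\cdot4^m$, $m\ge0$,

$$\Big|\frac{\Phi(z)}{\Psi(z)}\Big|\ge c_0:=\prod_{i\in\mathbb Z}\frac{|1-2\cdot4^i|}{1+2\cdot4^i}>0 .$$

Fix $0<\varepsilon<c_0$, and put $\tilde\Phi=(\Phi+\varepsilon\Psi)/(1+\varepsilon)$. By Rouché's theorem, $\tilde\Phi$ has exactly $m$ zeros in $|z|<r_m$. Its sign at $-r_m$ is $(-1)^m$. Its zeros are therefore points $-z_m$ with $z_m\in(r_{m-1},r_m)$, $m\ge1$. As $\tilde\Phi$ has order zero, $\tilde\Phi(z)=\prod_m(1+z/z_m)$.

Let $U,U',\tilde U$ be independent infinite sums of independent exponential variables, with Laplace transforms $1/\Phi$, $1/\Phi$ and $1/\tilde\Phi$. Let $f$ and $\tilde f$ be the densities of $U'-U$ and $U'-\tilde U$. Their characteristic functions decay faster than every power, so both are $C^\infty$.

They are Pólya frequency functions whose reciprocal Laplace transforms have infinitely many zeros of each sign. For such functions all translation determinants are strictly positive [16]. Finally, the identity

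$$\frac1{\Psi\Phi}-\frac1{(1+\varepsilon)\Psi\tilde\Phi}=\frac{\varepsilon}{(1+\varepsilon)\Phi\tilde\Phi}$$

shows that $f-\tilde f/(1+\varepsilon)$ is a positive multiple of the density of $-(U+\tilde U)$. It vanishes on $[0,\infty)$ and has positive mass in every left neighbourhood of $0$.

The densities proportional to $f(y-t)$ and $\tilde f(y-t)/(1+\varepsilon)$ on $[0,1]^2$ thus have the same observed law. Before normalization, their $Y$-marginal densities agree at $y=1$ and differ for $y<1$. So their margins $F$ differ.

(iv) For small $\delta>0$, take the equal mixture of $\Pi(\,\cdot\mid T<b-\delta,\ Y>a+\delta)$ and the point mass at $(b-\delta,a+\delta)$. By the block-diagonal property, it makes $(-T,Y)$ totally positive. The atom is hidden, so the observed law tends to that of $\Pi$ in total variation as $\delta\to0$. The mixture gives probability $1/2$ to $\{Y\le a+\delta\}$, whereas $F(a+\delta)\to0$. □

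## REFERENCES

[1] M. Arellano, S. Bonhomme, *Quantile selection models with an application to understanding changes in wage inequality*, Econometrica **85** (2017), 1–28.

[2] S. Bernstein, *Sur les fonctions absolument monotones*, Acta Math. **52** (1929), 1–66.

[3] L. Lakhal Chaieb, L.-P. Rivest, B. Abdous, *Estimating survival under a dependent truncation*, Biometrika **93** (2006), 655–669.

[4] S.H. Chiou, M.D. Austin, J. Qian, R.A. Betensky, *Transformation model estimation of survival under dependent truncation and independent censoring*, Stat. Methods Med. Res. **28** (2019), 3785–3798.

[5] M.-H. Descary, V.M. Panaretos, *Recovering covariance from functional fragments*, Biometrika **106** (2019), 145–160.

[6] A.A. Ding, *Copula identifiability conditions for dependent truncated data model*, Lifetime Data Anal. **18** (2012), 397–407.

[7] D.L. Donoho, *One-sided inference about functionals of a density*, Ann. Statist. **16** (1988), 1390–1420.

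[8] T. Emura, W. Wang, *Nonparametric maximum likelihood estimation for dependent truncation data based on copulas*, J. Multivariate Anal. **110** (2012), 171–188.

[9] S.M. Fallat, C.R. Johnson, R.L. Smith, *The general totally positive matrix completion problem with few unspecified entries*, Electron. J. Linear Algebra **7** (2000), 1–20.

[10] S.A. Goreinov, E.E. Tyrtyshnikov, *The maximal-volume concept in approximation by low-rank matrices*, Contemp. Math. **280** (2001), 47–51.

[11] N. Helal, E. Ould Saïd, *Kernel conditional quantile estimator under left truncation for functional regressors*, Opuscula Math. **36** (2016), 25–48.

[12] S. Karlin, *Total Positivity*, Vol. I, Stanford University Press, Stanford, 1968.

[13] D. Lynden-Bell, *A method of allowing for known observational selection in small samples applied to 3CR quasars*, Monthly Notices Roy. Astron. Soc. **155** (1971), 95–118.

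[14] C.A. Micchelli, A. Pinkus, *Best mean approximation to a 2-dimensional kernel by tensor products*, Bull. Amer. Math. Soc. **83** (1977), 400–402.

[15] J. Schneider, *Error estimates for two-dimensional cross approximation*, J. Approx. Theory **162** (2010), 1685–1700.

[16] I.J. Schoenberg, A. Whitney, *On Pólya frequency functions. III*, Trans. Amer. Math. Soc. **74** (1953), 246–259.

[17] B. Vakulenko-Lagun, J. Qian, S.H. Chiou, N. Wang, R.A. Betensky, *Nonparametric estimation of the survival distribution under covariate-induced dependent truncation*, Biometrics **78** (2022), 1390–1401.

[18] Y. Wang, A. Ying, R. Xu, *Doubly robust estimation under covariate-induced dependent left truncation*, arXiv:2208.06836.

[19] Y. Wang, A. Ying, R. Xu, *Proximal survival analysis for dependent left truncation*, arXiv:2512.21283.

[20] M. Woodroofe, *Estimating a distribution function with truncated data*, Ann. Statist. **13** (1985), 163–177.
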